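# Classification for Uncertain Dynamical Systems: Least Kernel Degree and Shortest Observation Window

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the classification of trajectories when each class is a whole family of linear systems. We show that the least degree of a polynomial kernel separating two such families equals the degree needed to separate their modal directions at the worst single complex frequency. In particular, the quadratic kernel suffices for any two distinguishable single-output families. For systems of order $n\ge4$ with poles in two arbitrary disjoint compact sets, we determine the shortest window for a quadratic classifier up to absolute constants. Finally, we give a model-free weighted kernel whose margin is inverse polynomial even when that of the standard kernel is exponentially small.

## I. Introduction

Suppose that a recorded trajectory comes from one of two operating modes of a plant, and that the dynamics of each mode are only known to lie in some set. We would like a fixed function of the samples whose sign reveals the mode, whatever the parameters and the initial state. This is the usual situation in fault detection, where neither the healthy nor the faulty plant has exactly known parameters.

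In *systems and control*, exactly known modes are handled by rank conditions [3], [4]. For uncertain modes there are tests of distinguishability over a given horizon, and set-membership detectors which solve a feasibility problem for each record [5], [6]. These results do not say when a simple fixed decision function exists, or how many samples it needs.

In *machine learning*, the choice of decision function is the choice of a kernel. Kernels between dynamical models are studied in [7]. Battistelli and Tesi [1] showed that two distinguishable linear systems are always separated by the quadratic kernel, and bounded the margin of the resulting Support Vector Machine (SVM) through a principal angle; see also [2]. Later methods learn one subspace per class, in trajectory space [8] or in a feature space [9]. The argument of [1] relies on each class being a subspace, which fails under parametric uncertainty. That paper points to such uncertainty as a main obstacle, and asks which kernels suit which classes of dynamics.

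In this paper we answer that question for polynomial kernels and compact families of autonomous linear systems.

1. The least degree is determined by static problems in the output space, one for each complex frequency (Theorem 1).
2. For order $n\ge4$ and poles in disjoint compact sets $K_1,K_2$, the shortest window for a quadratic classifier is of order $n\,\Gamma$. Here $\Gamma$ counts the first-order filters needed to resolve the two sets. No higher fixed degree improves this rate (Theorems 2 and 3).
3. If the pole sets are $\delta$ apart, binomial weights give a margin of order at least $\delta/\sqrt n$ for a fixed number of outputs (Theorem 4).

To our knowledge, these results are new. Several of the tools are borrowed. Frequency-wise quadratic separation is familiar from robust control [10]. The transform of Section III is the coherent-state transform of Berezin [11], and its use to obtain positivity at high degree is in the spirit of Quillen [12]. Lemma 2 is a vector form of Turán's interpolation argument [13]. Lemma 3 adapts balanced embeddings [14], [15]. The lower bound uses weighted polynomial norms as in [17].

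Section II states the problem and Section III collects two estimates. Sections IV and V contain the main results. Section VI discusses their scope, Section VII gives an example, and Section VIII concludes.

## II. Framework

Consider two nonempty families $\mathcal S_1,\mathcal S_2$ of real observable systems
$$x(t+1)=Ax(t),\qquad y(t)=Cx(t)\in\mathbb R^m .$$
All members have order at most $n$, and the pairs $(A,C)\in\mathcal S_i$ of each order form a compact set. Let $\mathcal L_i$ be the set of nonzero vectors $Y=\mathrm{col}(y(0),\dots,y(N-1))$ generated by members of $\mathcal S_i$. Put $\ell_1=1$ and $\ell_2=-1$.

**Definition 1 (Correct classifiers).** A function $f$ is *correct* if $\ell_i f>0$ on $\mathcal L_i$ for $i=1,2$. A classifier *of degree $D$*, where $D\ge2$ is even, is a real homogeneous polynomial (a *form*) of degree $D$.

These are the decision functions of the kernel $(Y^\top Z)^D$. Nothing is lost by considering only even forms. If a polynomial is correct, so is its even part, and multiplying the homogeneous components of the latter by powers of $\|Y\|^2$ gives a correct form.

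Let $K_i$ be the compact set of all poles of members of $\mathcal S_i$. The *modal directions* at $\lambda\in\mathbb C$ are
$$E_i(\lambda):=\{Cv:\ (A,C)\in\mathcal S_i,\ Av=\lambda v,\ v\neq0\}\subset\mathbb C^m\setminus\{0\}.$$

### A. Limitations of the classification problem

If $u\in E_1(\lambda)\cap E_2(\lambda)$, the real and imaginary parts of $u\lambda^t$ are trajectories of both families. The following assumption is therefore necessary for any correct classifier to exist.

*Assumption 1.* $E_1(\lambda)\cap E_2(\lambda)=\emptyset$ for all $\lambda\in\mathbb C$.

For $m=1$ this says that $K_1\cap K_2=\emptyset$. In contrast with [1], the assumption does not bound the degree.

*Example 1.* Let $D$ be even, $A=1$ and $C=\mathrm{col}(\cos(j\pi/D),\sin(j\pi/D))$, $0\le j<D$. Put the even $j$ in $\mathcal S_1$ and the odd $j$ in $\mathcal S_2$. On constant trajectories, a correct form has at least $D$ sign changes along the projective line. Its degree is thus at least $D$, for every $N$. ∎

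## III. Binomial Kernels

Let $M:=N-1\ge1$ and define
$$\langle Y,Z\rangle_b:=\sum_{t=0}^M\binom Mt y(t)^\top z(t).$$
Let $\xi=(\alpha,\beta)$ range over the unit sphere of $\mathbb C^2$, with uniform probability measure $d\xi$. The frequency $\zeta=\beta/\alpha$ has the uniform law $\nu$ on the Riemann sphere. Write
$$[\zeta,\lambda]:=\frac{|\zeta-\lambda|}{\sqrt{(1+|\zeta|^2)(1+|\lambda|^2)}}$$
for the chordal distance. For fixed $\lambda$, the quantity $[\zeta,\lambda]^2$ is uniform on $[0,1]$.

For a vector sequence $y$, set
$$\hat y(\xi):=\sum_{t=0}^M\binom Mt\bar\alpha^{M-t}\bar\beta^{t}\,y(t).$$
The monomials $\bar\alpha^a\bar\beta^b$ are orthogonal, with squared norms $a!\,b!/(a+b+1)!$. Hence
$$N\int\|\hat y\|^2d\xi=\|Y\|_b^2. \tag{1}$$

The first lemma says that the transform of a state trajectory is, on average, nearly an eigenvector with eigenvalue $\zeta$.

**Lemma 1 (Frequency localization).** If $x(t+1)=Ax(t)$ and $D\ge2$ is even, then
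$$\int\|(\beta I-\alpha A)\hat x\|^2\,\|\hat x\|^{D-2}d\xi\le\frac{1+\|A\|^2}{M}\int\|\hat x\|^Dd\xi .$$

*Proof of Lemma 1.* Let $X$ be a vector polynomial in $(\bar\alpha,\bar\beta)$, homogeneous of degree $d$, with partial derivatives $X_0,X_1$. Put $\mathcal DX:=\beta X_0-\alpha X_1$. Euler's identity $\bar\alpha X_0+\bar\beta X_1=dX$ gives
$$\|X_0\|^2+\|X_1\|^2=d^2\|X\|^2+\|\mathcal DX\|^2 .$$
By the monomial norms above, the left side has integral $d(d+1)\int\|X\|^2$. Thus $\int\|\mathcal DX\|^2=d\int\|X\|^2$.

Take $X=\hat x^{\otimes k}$ with $k=D/2$, so that $d=kM$. By the product rule, $\mathcal DX$ is a sum of $k$ terms with nonnegative mutual inner products. Therefore $\|\mathcal DX\|^2\ge k\|\mathcal D\hat x\|^2\|\hat x\|^{D-2}$, and
$$\int\|\mathcal D\hat x\|^2\|\hat x\|^{D-2}\le M\int\|\hat x\|^D .$$
Finally, $\hat x=(\bar\alpha I+\bar\beta A)^Mx(0)$, so
$$(\beta I-\alpha A)\hat x=M^{-1}(\bar\alpha I+\bar\beta A)\,\mathcal D\hat x. \tag{2}$$
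The claim follows from $\|\bar\alpha I+\bar\beta A\|^2\le1+\|A\|^2$. ∎

For a scalar sequence $y$ and a polynomial $p(z)=\sum_tp_tz^t$, write $y[p]:=\sum_tp_ty(t)$. For vector polynomials this is applied entrywise. We say that $y$ *has poles* $\lambda_1,\dots,\lambda_n$ if $y[p]=0$ for every multiple $p$ of $\prod_j(z-\lambda_j)$. By the Cayley–Hamilton theorem, each output component of a member of $\mathcal S_i$ has $n$ poles in $K_i$, repeated if necessary.

**Lemma 2 (Interpolation).** Let $y$ have poles $\lambda_1,\dots,\lambda_n$. Let $F,P,Q$ be vector polynomials with $\|P(\lambda_j)\|\le\epsilon\|Q(\lambda_j)\|$ for all $j$, where $\epsilon>0$. Then, for $t\ge n$,
$$\|y[F\otimes P^{\otimes t}]\|\le3^t\max_{0\le j<n}\epsilon^{t-j}\,\|y[F\otimes P^{\otimes j}\otimes Q^{\otimes(t-j)}]\| .$$

*Proof of Lemma 2.* Choose matrices $L_j$ with $\|L_j\|\le\epsilon$ and $P(\lambda_j)=L_jQ(\lambda_j)$. Then $R_j:=P-L_jQ$ is divisible by $z-\lambda_j$.

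Expand the $t$ factors $P$ from left to right. In a term that already contains $R_1,\dots,R_{j-1}$, replace the next $P$ by $R_j+L_jQ$. Discard a term as soon as it contains $R_n$, since $y[\cdot]$ annihilates it. In the surviving terms, expand each $R_j$ back into $P-L_jQ$.

This leaves at most $3^t$ terms. Each has some number $j<n$ of factors $P$, and $t-j$ factors of the form $\pm L_iQ$. The bound follows because permuting tensor factors preserves the norm. ∎

## IV. Model-based Classification

### A. Degree of the kernel

Let $D_\lambda$ be the least even $D\ge2$ for which some form of degree $D$ on $\mathbb C^m\cong\mathbb R^{2m}$ is positive on $E_1(\lambda)$ and negative on $E_2(\lambda)$. Under Assumption 1, the unit vectors in these two sets form disjoint symmetric compact sets. Hence $D_\lambda<\infty$ by the Stone–Weierstrass theorem.

**Theorem 1 (Least degree).** Under Assumption 1, $D^*:=\sup_\lambda D_\lambda$ is finite. If $D<D^*$, there is no correct classifier of degree $D$ for any $N$. If $D\ge D^*$, there is one for all sufficiently large $N$.

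*Proof of Theorem 1.* Let $f$ be correct and of degree $D$. Fix $\lambda$ and put $Z_u:=\mathrm{col}(u,\lambda u,\dots,\lambda^{N-1}u)$. The form $u\mapsto f(\operatorname{Re}Z_u)+f(\operatorname{Im}Z_u)$ has sign $\ell_i$ on $E_i(\lambda)$. Thus $D\ge D_\lambda$.

The pairs $(\lambda,Cv)$ with $(A,C)\in\mathcal S_i$, $Av=\lambda v$ and $\|v\|=1$ form a compact set. A form that separates the modal directions at $\lambda$ therefore separates them at all nearby frequencies. Near infinity there is nothing to separate. By compactness of the Riemann sphere, $D^*<\infty$.

Now let $D\ge D^*$. Separating forms of degree $D$ form a convex set. A partition of unity therefore gives forms $\Pi_\zeta$ of degree $D$, continuous in $\zeta$ on the Riemann sphere, with sign $\ell_i$ on $E_i(\zeta)$.

Consider the compact set of all $(A,C,\xi,v)$ with $(A,C)\in\mathcal S_i$ and $\|v\|=1$. On it, the continuous function $\ell_i\Pi_\zeta(Cv)$ is positive wherever $(\beta I-\alpha A)v=0$. Hence there are $\tau,\varepsilon>0$ such that
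$$\ell_i\Pi_\zeta(Cv)+\tau\|(\beta I-\alpha A)v\|^2\|v\|^{D-2}\ge\varepsilon\|v\|^D \tag{3}$$
throughout this set, for $i=1,2$. By homogeneity, (3) holds for all $v$. Define
$$f(Y):=\int\Pi_{\beta/\alpha}(\hat y(\xi))\,d\xi. \tag{4}$$
This is a form of degree $D$. If $Y\in\mathcal L_i$, then $\hat y=C\hat x$ with $\hat x\not\equiv0$. Inequality (3) and Lemma 1 give
$$\ell_if(Y)\ge\Big(\varepsilon-\frac{\tau(1+\|A\|^2)}M\Big)\int\|\hat x\|^Dd\xi .$$
For large $M$ this is positive for every member of both families. ∎

**Corollary 1 (Quadratic classifiers).** Under Assumption 1, a correct quadratic classifier exists for large $N$ if $m=1$, if the pole sets are disjoint, or if one family consists of a single system.

*Proof of Corollary 1.* At each $\lambda$, one of the sets $E_i(\lambda)\cup\{0\}$ is a subspace $V$. The form $\ell_i(\varepsilon\|u\|^2-\mathrm{dist}(u,V)^2)$ separates the modal directions for small $\varepsilon>0$. ∎

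### B. A sufficient observation window

From now on $K_1\cap K_2=\emptyset$. Write $B(c,r)$ for the open disc with centre $c$ and radius $r$.

**Definition 2 (Resolution number).** The disc $B(c,r)$ *splits* a pair $(a,b)\in K_1\times K_2$ if it contains one of the two points, while the other is farther than $2r$ from $c$. The *resolution number* $\Gamma$ is the least number of discs needed to split all pairs.

Equivalently, the first-order filter $r/(z-c)$ has gain above $1$ at one point and below $1/2$ at the other. By compactness, $\Gamma$ is finite. We first merge these filters into two filter banks.

**Lemma 3 (Filter banks).** There are vector polynomials $P,Q$ of degree at most $2p\Gamma$, where $p$ is an absolute constant, such that $16\|P\|<\|Q\|$ on $K_1$ and $16\|Q\|<\|P\|$ on $K_2$.

*Proof of Lemma 3.* Write $dd^cu$ for the measure $\Delta u/(4\pi)$. For a nonconstant vector polynomial $\Theta$ without zeros, set
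$$\omega_\Theta:=dd^c\log\|\Theta\|^2,\qquad h_\Theta(z,\zeta):=\frac{|\Theta(\zeta)^*\Theta(z)|^2}{\|\Theta(z)\|^2\|\Theta(\zeta)\|^2}.$$
The measure $\omega_\Theta$ is nonnegative, has mass $\deg\Theta$, and has a smooth density with respect to $\nu$. Under tensor products, $\omega$ adds and $h$ multiplies. The function $\varrho_\Theta:=\sqrt{1-h_\Theta}$ is the operator-norm distance between rank-one projectors, so it satisfies the triangle inequality.

We will use Lelong's inequality [16] in the form
$$\omega_\Theta\{\zeta:\varrho_\Theta(z,\zeta)^2<s\}\ge s,\qquad0<s<1. \tag{5}$$
To check it, let $\theta$ be the coordinate of $\Theta$ along the unit vector in the direction $\Theta(z)$, and let $\Theta^\perp$ be the orthogonal part. On the set in (5), $u:=\log\|\Theta^\perp/\theta\|^2$ is subharmonic, $dd^cu$ has an atom of mass at least one at $z$, and $\omega_\Theta=dd^c\log(1+e^u)$. On its boundary, $\nabla\log(1+e^u)=s\nabla u$. Green's formula gives (5) for regular values $s$, and a limit from below gives the other values.

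*Step 1: Pairwise separation.* Let the discs $B(c_j,r_j)$, $j\le\Gamma$, split all pairs, and put $\Xi(z):=\bigotimes_j\mathrm{col}(r_j,z-c_j)$. The factor that splits $(a,b)$ gives
$$h_\Xi(a,b)\le\cos^2(\arctan2-\arctan1)=9/10. \tag{6}$$

*Step 2: Balancing.* We construct $\Psi$ of degree $\Gamma$, without zeros, such that
$$\int\frac{\Psi\Psi^*}{\|\Psi\|^2}\,(\omega_\Xi+\omega_\Psi)=\frac{2\Gamma}{\Gamma+1}I. \tag{7}$$
Let $v(z):=\big(\binom\Gamma t^{1/2}z^t\big)_{t=0}^\Gamma$. Then $\omega_v=\Gamma\nu$ and $\int vv^*\|v\|^{-2}d\nu=I/(\Gamma+1)$. For Hermitian $H\succ0$ with $\det H=1$, put
$$\Psi:=H^{1/2}v,\qquad\phi_H:=\log\frac{v^*Hv}{v^*v},\qquad\mathcal E(H):=\int\phi_H\big(\omega_v+\tfrac12dd^c\phi_H\big).$$
The derivative of $\mathcal E$ along any path is $\int\dot\phi_H\,\omega_\Psi$.

Take $H=e^{sX}$, with $X$ Hermitian and traceless. The first derivative vanishes at $s=0$. With $\psi:=\log v^*e^{sX}v$, integration by parts shows that the second derivative is
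$$\frac1\pi\int_{\mathbb C}\big(\psi_{ss}\psi_{z\bar z}-|\psi_{sz}|^2\big)\,d\mathrm{Area}.$$
This is nonnegative, because $\psi=\log\|e^{\tau X}v(z)\|^2$, with $s=\tau+\bar\tau$, is plurisubharmonic in $(z,\tau)$. Hence $\mathcal E\ge0$.

If $e$ is a top unit eigenvector of $H$, then $\phi_H\ge\log\|H\|+\log(|e^*v|^2/\|v\|^2)$. Factoring $e^*v$, with roots at infinity allowed, gives
$$\frac{|e^*v(z)|^2}{\|v(z)\|^2}=c\prod_{j=1}^\Gamma[z,z_j]^2\le1 .$$
The left side has mean $1/(\Gamma+1)$, so $c\ge1/(\Gamma+1)$. Each $\log[z,z_j]^2$ has $\nu$-integral $-1$, and $\omega_\Xi$ has bounded density. Thus $\int\phi_H\,\omega_\Xi\to\infty$ as $\|H\|\to\infty$.

It follows that $\mathcal E(H)+\int\phi_H\,\omega_\Xi$ attains its minimum on $\det H=1$. Differentiating there along $H^{1/2}e^{sX}H^{1/2}$ shows that the left side of (7) is orthogonal to every traceless Hermitian $X$. Its trace is $2\Gamma$, which proves (7).

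*Step 3: The two banks.* Put $\Theta:=\Xi\otimes\Psi$ and drop the subscript $\Theta$. Since $h\le h_\Psi$, equation (7) gives $\int h(z,\cdot)\,\omega\le2$ for all $z$.

Let $U_i:=\{\zeta:\varrho(\zeta,K_i)^2<1/40\}$ and take $a\in K_1$. By (6) and the triangle inequality, $h(a,\cdot)\le39/40$ on $U_2$. Together with (5) for $s=1/80$, this yields
$$\int_{U_2}h(a,\cdot)^p\,\omega\le2\Big(\frac{39}{40}\Big)^{p-1},\qquad\int_{U_1}h(a,\cdot)^p\,\omega\ge\frac1{80}\Big(\frac{79}{80}\Big)^p .$$
Fix an integer $p$ for which the second bound exceeds $256$ times the first. The same estimates hold on $K_2$ with the indices exchanged.

The function $\|\Theta(z)\|^{2p}\int_{U_i}h(z,\cdot)^p\,\omega$ is an integral of squared moduli of polynomials of degree at most $2p\Gamma$. It is therefore the squared norm of a vector polynomial of at most that degree. Call this polynomial $Q$ for $i=1$ and $P$ for $i=2$. ∎

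**Theorem 2 (Sufficient window).** There is an absolute constant $\gamma_1$ with the following property. Any two families with disjoint pole sets have a correct quadratic classifier for every $N\ge\gamma_1n\Gamma$.

*Proof of Theorem 2.* It suffices to treat a nonzero scalar output component, and then add the resulting forms over the components. Take $P,Q$ from Lemma 3, let $F:=\mathrm{col}(1,z,\dots,z^{n-1})$ and $J:=3n-1$, and define
$$s_t:=\|y[F\otimes P^{\otimes t}\otimes Q^{\otimes(J-t)}]\|,\qquad f(Y):=\sum_{t=0}^{n-1}s_t^2-\sum_{t=2n}^{J}s_t^2. \tag{8}$$
This is a real quadratic form in the first $n+2p\Gamma J$ samples.

Let $y\ne0$ have its poles in $K_1$. Some linear combination $q$ of the entries of $Q$ vanishes at none of them. The polynomials $z^jq^J$, $j<n$, then span all residues modulo $\prod_j(z-\lambda_j)$. Hence $s_0>0$. For $t\ge2n$, Lemma 2 gives
$$s_t\le3^t\,16^{-(t-n+1)}\max_{j<n}s_j\le\tfrac1{16}\big(\tfrac34\big)^t\max_{j<n}s_j .$$
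Summing the squares shows that $f(Y)>0$. Exchanging $P$ and $Q$ changes the sign of $f$, so $f(Y)<0$ when the poles lie in $K_2$. ∎

### C. A necessary observation window

Let $K_1,K_2$ be symmetric about the real axis. The *full family* on $K_i$ consists of all real scalar recursions of order at most $n$ with characteristic roots in $K_i$.

Fix $T:=2^{28}$. Each of the coordinates $w=(z-c)/r$ and $w=R/(z-c)$ maps the annulus $\Omega=\{r<|z-c|<R\}$ onto $\{1<|w|<R/r\}$. Call $\Omega$ a *cell* if, in one of these coordinates, some $a\in K_1$ and $b\in K_2$ satisfy
$$T^2\le|w(a)|,\ |w(b)|\le\sqrt{R/r}.$$

**Lemma 4 (Disjoint cells).** There are at least $\gamma_0\Gamma$ pairwise disjoint cells, where $\gamma_0>0$ is an absolute constant.

*Proof of Lemma 4.* Put $\mu:=6T^4$ and $\Lambda:=2\mu T^2$. We choose splitting discs greedily. At step $j$, take a pair $(a_j,b_j)$ that is not yet split and has least length $\delta_j:=|a_j-b_j|$. The unsplit pairs form a compact set, so this is possible. Cover the closure of $B(a_j,\Lambda\delta_j)$ by an absolutely bounded number of discs of radius $\delta_j/3$, and add them to the collection.

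These discs split every remaining pair with a point in the covered set. Thus
$$|a_j-a_i|>\Lambda\delta_i,\qquad|b_j-a_i|>\Lambda\delta_i\qquad(i<j). \tag{9}$$
Since $\delta_i\ge\mathrm{dist}(K_1,K_2)>0$, the process stops after some number $q$ of steps, and $\Gamma$ is at most an absolute multiple of $q$. We will find at least $q/4$ disjoint cells.

Let $B_j:=B(a_j,\mu\delta_j)$, and let $V_j$ be the connected component of $B_1\cup\dots\cup B_j$ containing $B_j$. Each component of $B_1\cup\dots\cup B_{j-1}$ equals $V_i$, where $i$ is the largest index of a disc in it. If this component meets $B_j$, call $i$ a *child* of $j$. This defines a forest. Removing from $V_j$ the sets $V_i$ of its children leaves $V_j^\circ:=B_j\setminus\bigcup_{i<j}B_i$. The sets $V_j^\circ$ are pairwise disjoint.

We claim that $V_j\subset B(a_j,2\mu\delta_j)$. If this holds for all $i<j$, then (9) gives $\mathrm{dist}(a_j,V_i)\ge(\Lambda-2\mu)\delta_i\ge\operatorname{diam}V_i$. Consequently,
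$$V_i\cap B(a_j,s)\ne\emptyset\quad\Longrightarrow\quad V_i\subset B(a_j,2s)\qquad(i<j). \tag{10}$$
Taking $s=\mu\delta_j$ proves the claim by induction.

Call $j$ *free* if $B(a_j,T^2\delta_j)\subset V_j^\circ$. In that case $V_j^\circ$ contains the cell with centre $(a_j+b_j)/2$ and radii $r=\delta_j/(2T^2)$, $R=T^2\delta_j/2$.

Call $j$ *plain* if it is not free and has exactly one child. Suppose that $j$ and its child $i$ are both plain, and let $l$ be the child of $i$. Put
$$c:=a_l,\qquad r:=2\mu\delta_l,\qquad R:=\mu\delta_j/2.$$
By (10), $|c-a_i|<2T^2\delta_i$ and $|c-a_j|<2T^2\delta_j$. With (9), this gives
$$T^2r\ <\ |a_i-c|,\,|b_i-c|\ <\ 3T^2\delta_i\ <\ |a_j-c|,\,|b_j-c|\ <\ R/T^2 .$$
The annulus is therefore a cell. If $3T^2\delta_i\le\sqrt{rR}$, use the pair $i$ and the first coordinate. Otherwise use the pair $j$ and the second. This cell lies in $V_j\setminus V_l=V_j^\circ\cup V_i^\circ$.

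Let $q_0$ be the number of free indices. Leaves are free, and a forest has fewer branching nodes than leaves. So at most $2q_0$ indices are not plain. The plain indices form at most $2q_0$ chains, since each maximal chain ends above a different non-plain index. They therefore contain at least $q/2-2q_0$ disjoint parent–child pairs. In total there are at least $\max(q_0,\,q/2-q_0)\ge q/4$ disjoint cells. ∎

**Theorem 3 (Necessary window).** There is an absolute constant $\gamma_2>0$ with the following property. If $n\ge D^2$ and the full families on $K_1,K_2$ have a correct classifier of degree $D$, then
$$N\ge\gamma_2\,n\Gamma/D .$$

*Proof of Theorem 3.* The idea is that, on a short window, a suitable unit ball is generated by sequences that are all close to both classes.

Let $k:=\lfloor n/(2D)\rfloor$, so that $k\ge D/2$ and $k\ge n/(4D)$. Take disjoint cells $\Omega_1,\dots,\Omega_J$ with $J\ge\gamma_0\Gamma$, and put $\theta:=(N-1)/J$. It suffices to show that $\theta>k/4$. Suppose otherwise.

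*Step 1: A norm.* Let $S_j\subset\Omega_j$ be the circle $|w|=T$, with centre $c_j$ and radius $\rho_j$. Put $S:=\bigcup_jS_j$. For complex polynomials $p$ of degree less than $N$, define
$$U(z):=\theta\sum_j\log\max(|z-c_j|,\rho_j),\qquad\|p\|_U:=\max_S|p|e^{-U}.$$
The function $\log|p|-U$ is subharmonic off $S$ and bounded above at infinity. Hence $|p|\le\|p\|_Ue^U$ on all of $\mathbb C$.

Identify $Z\in\mathbb C^N$ with the functional $p\mapsto Z[p]$, and give it the dual norm. The dual unit ball is the convex hull of the *atoms*
$$p\mapsto e^{\mathrm i\varphi}e^{-U(z)}p(z),\qquad z\in S,\ \varphi\in\mathbb R .$$

*Step 2: Approximation of the atoms.* Let $a$ be either of the two distinguished points of $\Omega_j$. Suppose that $\|p\|_U\le1$ and that $(z-a)^k$ divides $p$. In either coordinate, $U+\theta\log\min(|w|,T)$ is harmonic on $\Omega_j$, because the other circles do not meet $\Omega_j$. Therefore
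$$\log|p|-U-\theta\log\min(|w|,T)+k\log\frac{|w|^{1/2}}{2\,|1-w/w(a)|} \tag{11}$$
is subharmonic on $\Omega_j$.

On $|w|=1$ we have $|1-w/w(a)|\ge1/2$. On $|w|=R/r$ we have $|1-w/w(a)|\ge\frac12\sqrt{R/r}$. So (11) is nonpositive on the boundary, and hence throughout $\Omega_j$. On $S_j$ we have $|1-w/w(a)|\le2$, which gives
$$|p|e^{-U}\le T^\theta(4T^{-1/2})^k\le(4T^{-1/4})^k=32^{-k}=:\epsilon .$$
By the Hahn–Banach theorem, every atom on $S_j$ is within $\epsilon$ of a functional that annihilates the multiples of $(z-a)^k$.

Now let $Z=\pm Z_1\pm\dots\pm Z_D$ be a signed sum of atoms. Approximating each atom at the $K_1$-point $a_l$ of its cell gives $Z'$ with $\|Z-Z'\|\le D\epsilon$. The functional $Z'$ annihilates the multiples of
$$\prod_{l=1}^D(z-a_l)^k(z-\bar a_l)^k,$$
a real polynomial of degree at most $n$ with roots in $K_1$. Hence $\operatorname{Re}Z'\in\mathcal L_1\cup\{0\}$. In the same way, there is $Z''$ within $D\epsilon$ of $Z$ with $\operatorname{Re}Z''\in\mathcal L_2\cup\{0\}$.

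*Step 3: Polarization.* Let $f$ be the correct classifier and put $g(Z):=f(\operatorname{Re}Z)$. Let $G$ be the symmetric real $D$-linear form associated with $g$, and let $\|G\|$ be its norm relative to the dual norm. Since $g(Z')\ge0\ge g(Z'')$ and $\|Z\|\le D$,
$$|g(Z)|\le\|G\|\,D^D\big((1+\epsilon)^D-1\big)\le(2D)^D\epsilon\,\|G\| .$$
The norm $\|G\|$ is attained at a tuple of atoms, and
$$G(Z_1,\dots,Z_D)=\frac1{2^DD!}\sum_{\sigma\in\{\pm1\}^D}\sigma_1\cdots\sigma_D\ g\Big(\sum_l\sigma_lZ_l\Big).$$
Using $D^D/D!\le e^D$, we get $\|G\|\le(2e)^D\epsilon\,\|G\|$. But $\epsilon\le32^{-D/2}<(2e)^{-D}$. Thus $G=0$ and $f=0$, a contradiction. ∎

**Remark 1 (Shortest window).** For the full families with $n\ge4$, the shortest window $N^*$ that admits a correct quadratic classifier satisfies
$$\tfrac12\gamma_2\,n\Gamma\ \le\ N^*\ \le\ \lceil\gamma_1\,n\Gamma\rceil .$$
No regularity of $K_1,K_2$ is assumed. For comparison, $\mathcal L_1$ and $\mathcal L_2$ are already disjoint at $N=2n$. Up to constants, $\Gamma$ is thus the factor paid for using a quadratic rule. ∎

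## V. Data-driven Classification Based on Support Vector Machines

Learning a classifier also requires a margin, and the standard quadratic kernel can be poor in this respect.

*Example 2.* Consider $y(t+n)=0$ and $y(t+1)=y(t)/2$. The second system generates $2^{-t}$, and the first generates the same sequence truncated after $n$ samples. The sine of the angle between the two is at most $2^{-n}$. On any normalized training set containing both, the kernel $(Y^\top Z)^2$ has margin at most $2^{-n}$, for every $N$. ∎

We use instead the kernel
$$\kappa(Y,Z):=\frac{\langle Y,Z\rangle_b^2}{\|Y\|_b^2\,\|Z\|_b^2}, \tag{12}$$
which depends only on $N$. Its feature is $\Phi(Y):=\tilde Y\tilde Y^\top/\|\tilde Y\|^2$, where $\tilde y(t):=\binom Mt^{1/2}y(t)$. This feature has unit Frobenius norm.

**Theorem 4 (Margin of the binomial kernel).** Let the pole sets be at chordal distance at least $\delta>0$, and let $N\ge7000\,n/\delta^2$. There is a symmetric matrix $W$ with $\|W\|_F=1$ such that
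$$\ell_i\operatorname{tr}\big(W\Phi(Y)\big)\ge\frac1{2\sqrt{Nm}}\qquad\text{for all }Y\in\mathcal L_i,\ i=1,2 .$$

*Proof of Theorem 4.* Consider first a scalar component $y$ with poles $\lambda_1,\dots,\lambda_n$. For given $\xi$, put
$$s:=\min_j[\zeta,\lambda_j]^2,\qquad P:=\bar\alpha+\bar\beta z,\qquad Q:=\beta-\alpha z .$$
Suppose $s\ge\delta^2/4$. Then $\hat y(\xi)=y[P^M]$, and $|P|\le s^{-1/2}|Q|$ at the poles. Since $\mathrm{col}(P,Q)$ is a unitary image of $\mathrm{col}(1,z)$,
$$\sum_{j=0}^M\binom Mj\big|y[P^{M-j}Q^j]\big|^2=\big\|y[\mathrm{col}(1,z)^{\otimes M}]\big\|^2=\|Y\|_b^2 .$$
Apply Lemma 2 with $F=P^{M-2n}$ and $t=2n$. Using $\binom Mj\ge(M/j)^j$ and $Ms\ge2n$, we obtain
$$|\hat y(\xi)|^2\le81^n\max_{n<j\le2n}s^{-j}\binom Mj^{-1}\|Y\|_b^2\le81^n\Big(\frac{2n}{Ms}\Big)^{n+1}\|Y\|_b^2 .$$
The variable $s$ is a minimum of $n$ uniform variables, so its density is at most $n$. Therefore
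$$N\int_{s\ge\delta^2/4}|\hat y|^2d\xi\le\frac{2nN}M\Big(\frac{648\,n}{M\delta^2}\Big)^n\|Y\|_b^2\le\tfrac14\|Y\|_b^2. \tag{13}$$

Let $\sigma(\zeta)=1$ if $\zeta$ is at chordal distance less than $\delta/2$ from $K_1$, and $\sigma(\zeta)=-1$ otherwise. Define
$$f(Y):=N\int\sigma(\zeta)\,\|\hat y\|^2d\xi .$$
Applying (1) and (13) to each component gives $\ell_if(Y)\ge\frac12\|Y\|_b^2$ on $\mathcal L_i$. Equation (1) also gives $|f(Y)|\le\|Y\|_b^2$ for every $Y$. In the coordinates $\tilde Y$, the symmetric matrix of $f$ thus has spectral norm at most $1$ and Frobenius norm at most $\sqrt{Nm}$. Normalizing it gives $W$. ∎

**Corollary 2 (Learning guarantees).** Under the assumptions of Theorem 4:

(i) The SVM with kernel (12) has margin at least $1/(2\sqrt{Nm})$ on every training set. For $L$ i.i.d. examples from any distribution on the two classes, with probability at least $1-\eta$, its risk is $O\big((Nm\log^2L+\log(1/\eta))/L\big)$.

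(ii) The perceptron with kernel (12) makes at most $4Nm$ mistakes on any sequence of labelled trajectories.

*Proof of Corollary 2.* For unit features and margin $\rho$, the risk bound of [19] is $O((\rho^{-2}\log^2L+\log(1/\eta))/L)$, and the mistake bound of [18] is $\rho^{-2}$. Theorem 4 gives $\rho^{-2}\le4Nm$. ∎

In Example 2 we have $\delta^2=1/5$. With $N=35000\,n$, the margin rises from at most $2^{-n}$ to at least a constant times $n^{-1/2}$.

## VI. Discussion

### A. Nonlinear and time-varying perturbations

The quadratic classifier (4) tolerates dynamics $x(t+1)=Ax(t)+e(t)$ with $\|e(t)\|\le\eta\|x(t)\|$. Identity (2) then gains one term, the transform $\hat e$ of degree $M-1$. By (1), $\int\|\hat e\|^2\le2\eta^2\int\|\hat x\|^2$. The proof of Theorem 1 applies whenever
$$2\tau(1+\|A\|^2)/M+4\tau\eta^2<\varepsilon .$$
The tolerated size $\eta$ therefore does not shrink as the window grows.

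### B. Noisy observations

Theorem 4 concerns exact data. Binomial weights can amplify measurement noise of fixed size. Some such limitation is unavoidable, since in Example 2 a relative Euclidean perturbation of size $2^{-n}$ turns a trajectory of one class into a trajectory of the other.

### C. Classifiers in-the-loop

The bound in Corollary 2(ii) is deterministic. It holds even if each system and initial state is chosen in response to earlier decisions, as happens in feedback. It does require that the label be revealed after each decision, and it does not by itself prove closed-loop stability.

## VII. An Example

Two observations make $\Gamma$ easy to estimate. Any cover of $K_1$ by discs $B(c,\mathrm{dist}(c,K_2)/3)$ splits all pairs. In the other direction, one disc cannot split two pairs whose distance from each other is at least twice the length of the shorter pair.

For small $\delta$ and $n\ge4$, they give the following orders for the full families. The upper bounds follow by covering $K_1$ at each dyadic distance from $K_2$.

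| $K_1$ | $K_2$ | Pairs for the lower bound | $N^*$ |
|---|---|---|---|
| $[0,1-\delta]$ | $[1,2]$ | $1\mp8^j\delta$ | $n\log(1/\delta)$ |
| disc $\lvert z\rvert\le1-\delta$ | unit circle | radial pairs, spaced by $4\delta$ | $n/\delta$ |
| $3\delta(\mathbb Z+\mathrm i\mathbb Z)$ in the unit disc | $K_1+\delta$ | $(a,a+\delta)$ | $n/\delta^2$ |

The gap is $\delta$ in every row, so the gap alone does not determine the window. The last row shows that the order $n/\delta^2$ in Theorem 4 cannot be improved.

The second row asks whether a system is damped or undamped. Here the conclusion of Lemma 3 holds with $Q=1$ and $P=16z^d$, where $d=\lceil\delta^{-1}\ln256\rceil$. Formula (8) becomes
$$f(Y)=\Big(\sum_{t=0}^{n-1}-\sum_{t=2n}^{3n-1}\Big)\,256^{\,t}\sum_{j=0}^{n-1}y(td+j)^2 .$$
This rule is correct for every such system of order at most $n$ and every nonzero trajectory. By Theorem 3, its window is the shortest possible for a quadratic rule, up to an absolute factor.

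## VIII. Concluding Remarks

For uncertain linear systems, the degree of the kernel is decided by the modal directions at a single frequency. When only the pole sets are known, the window of a quadratic classifier is, up to constants, the order times the resolution number. Binomial weights give this classifier a margin that allows it to be learned without a model.

Our absolute constants are far from sharp, especially in the lower bound. It remains open whether the window $n\Gamma/D$ can be attained as the degree $D$ grows, and which weights are best under measurement noise.
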